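\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\title{\Large\bf Global stabilization of linear systems by a static feedback under convex time-invariant constraints on the control signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global stabilization of a linear system whose control signal, as a function of time, must belong to a given set $\U$. This set is convex, contains zero, and is closed under time shifts and uniform limits. For systems without exponentially unstable modes, we show that a Hautus-type test on the rapidly decaying elements of $\U$ guarantees a Lipschitz static state feedback that is globally stabilizing and generates only signals of $\U$. If $\U$ is bounded in amplitude and its signals can be switched on and off, such a feedback exists if and only if every state can be steered asymptotically to the origin in open loop. Bounds on the control and on $p$ of its derivatives are one instance. As an application, if every state can be steered to the origin with inputs in a compact convex set containing zero, possibly on its boundary, then a static feedback does so with arbitrarily small derivatives and arbitrarily small total energy, uniformly in the initial state.
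\end{abstract}

\section{Introduction}

The signals that an actuator can deliver are limited, and a feedback law has to take these limits into account. Amplitude limits are the best understood. A linear time-invariant (LTI) system can be globally stabilized by a bounded feedback exactly when it is stabilizable and has no eigenvalue with positive real part \cite{SSY}. Saturating a linear law does not suffice in general \cite{Fuller}, and nested saturations were introduced in \cite{Teel} to handle chains of integrators.

Limits on the derivatives of the control were studied next. Backstepping gives bounded controls with bounded rates \cite{FP}, low-gain designs give semi-global results \cite{SSS}, and controllability functions were applied to such limits in \cite{KS}. Laporte, Chaillet and Chitour \cite{LCC15} proved that a chain of integrators can be globally stabilized by nested saturations while the control and its first $p$ derivatives stay below prescribed values. With other feedback laws, they later reached skew-symmetric systems \cite{LCC17a} and then all LTI systems that are stabilizable by bounded inputs \cite{LCC17b}. The latter is the closest result to ours that we know of.

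Other limits have been treated separately, each with its own method. Steering with arbitrarily small energy is characterized in open loop in \cite{PZ}, and semi-global stabilization under an energy budget is obtained in \cite{ZLD}. For actuators that can push but not pull, controllability is studied in \cite{Brammer,Sontag}, and stabilizing feedbacks without prescribed rates are built in \cite{Smirnov,KV,LE}.

All these requirements define convex sets of signals that are invariant under time shifts. We show that these two properties, with a mild closedness assumption, are enough for a global theory. For any such set $\U$ containing zero, and any LTI system without exponentially unstable modes, a test at the imaginary eigenvalues guarantees a static global stabilizer whose control signals all lie in $\U$ (Theorem~\ref{th1}). When $\U$ is bounded and its signals can be switched on and off, the test is also necessary, and static feedback can stabilize whenever open-loop controls can (Theorem~\ref{th2}). The existence statements of \cite{LCC15,LCC17a,LCC17b} correspond to one choice of $\U$. Other choices combine the derivative bounds with one-sided inputs, integral budgets valid for all initial states, or restrictions on the spectrum of the control (Corollary~\ref{cor}). In exchange, our feedback is defined implicitly. It lacks the closed form of the laws in those papers, and we do not claim the robustness property proved in \cite{LCC17b}.

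The idea is to make every closed-loop control an average of shifted copies of fixed admissible signals. The weights come from a fully actuated auxiliary system, which spends a bounded amount of fuel at each of countably many levels. Three ingredients are borrowed. The auxiliary system acts on a block only when the following blocks are small, as in \cite{Teel,SSY,LCC17b}. It is linked to the plant by a change of variables modelled on the reduction of input delays \cite{Artstein}. The test is exploited through the separation argument of constrained controllability \cite{Brammer,Sontag}.

Section~\ref{sec:stat} contains the definitions and statements, and Section~\ref{sec:proof} the proofs. Two examples are given in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:concl}.

\medskip
\noindent\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\|\cdot\|_q$ for the norm of $L^q(\R)$, $\one$ for an indicator function and $*$ for convolution on $\R$. The Fourier transform is $\hat w(\omega)=\int_\R e^{-\ii\omega t}w(t)\,dt$. For bounded signals it is taken in the sense of distributions. GAS and LES stand for globally asymptotically stable and locally exponentially stable.

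\section{Statement of the main result}\label{sec:stat}

We consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^m .
\end{equation}
We first describe the constraints, and what it means for a feedback to respect them.

\begin{defi}
A \emph{constraint set} is a set $\U$ of continuous functions $\R\to\R^m$ such that
\begin{itemize}
\item[(i)] $\U$ is convex and contains $0$;
\item[(ii)] $u(\cdot+\tau)\in\U$ for all $u\in\U$ and $\tau\in\R$;
\item[(iii)] $\U$ is closed under uniform convergence on $\R$.
\end{itemize}
It is \emph{symmetric} if $\U=-\U$, and \emph{bounded} if $\sup_{u\in\U}\|u\|_\infty<\infty$. It is \emph{switchable} if there is a continuous, compactly supported function $\phi\geq0$, $\phi\not\equiv0$, such that
\[
\theta_Tu\in\U\quad\text{for all }u\in\U,\ T>0,\qquad\text{where }\theta_T(t):=\int_{t-T}^t\phi(\tau)\,d\tau .
\]
\end{defi}

The window $\theta_T$ turns a signal on near $t=0$ and off near $t=T$, and may attenuate it by a fixed factor. For instance, let $\Omega\ni0$ be compact and convex. The condition $u(t)\in\Omega$, together with finitely many bounds on Sobolev norms $W^{p,q}(\R)$ with $1<q\le\infty$, defines a bounded constraint set. It is switchable by the Leibniz rule, with $\phi$ smooth and small.

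\begin{defi}
A \emph{$\U$-stabilizer} for \eqref{sys} is a bounded, globally Lipschitz map $\nu:\R^n\to\R^m$ with $\nu(0)=0$ such that the origin of $\dot x=Ax+B\nu(x)$ is GAS and $\nu(x(\cdot))\in\U$ for every closed-loop solution $x:\R\to\R^n$. It is \emph{exponential} if the origin is also LES.
\end{defi}

Our test asks that decaying admissible signals can have an arbitrarily large effect on each undamped mode.

\begin{defi}
A \emph{pulse} is a continuous function $w:\R\to\R^m$ such that $|t|^N|w(t)|$ is bounded for every $N\geq 0$. A \emph{critical pair} $(\omega,\eta)$ consists of a real number $\omega$ and a nonzero complex row vector $\eta$ with $\eta A=\ii\omega\eta$, where $\eta$ is real if $\omega=0$. A set $\W$ of pulses \emph{satisfies} \eqref{H} if
\begin{equation}\label{H}
\sup_{w\in\W}\ \re\big(\eta B\hat w(\omega)\big)=+\infty\quad\text{for every critical pair }(\omega,\eta).\tag{H}
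\end{equation}
\end{defi}

\begin{theo}\label{th1}
Let $\U$ be a constraint set, and assume that $A$ has no eigenvalue with positive real part.
\begin{itemize}
\item[(i)] If the pulses of $\U$ satisfy \eqref{H}, then \eqref{sys} has a $\U$-stabilizer.
\item[(ii)] If the compactly supported elements of $\U$ satisfy \eqref{H}, then \eqref{sys} has an exponential $\U$-stabilizer. It can be taken of class $C^\infty$ if $\U$ is symmetric.
\end{itemize}
\end{theo}

\begin{theo}\label{th2}
Let $\U$ be a bounded switchable constraint set. For every pair $(A,B)$, the following are equivalent.
\begin{itemize}
\item[(a)] For every $x_0\in\R^n$ there is $u\in\U$ such that the solution of \eqref{sys} with $x(0)=x_0$ tends to $0$ as $t\to+\infty$.
\item[(b)] $A$ has no eigenvalue with positive real part, and the compactly supported elements of $\U$ satisfy \eqref{H}.
\item[(c)] System \eqref{sys} has an exponential $\U$-stabilizer, of class $C^\infty$ if $\U$ is symmetric.
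\end{itemize}
\end{theo}

Without switchability, (a) does not imply the existence of a $\U$-stabilizer, as shown in Section~\ref{sec:counter}. The next statement applies Theorem~\ref{th1} to a concrete family of constraints.

\begin{coro}\label{cor}
Let $\Omega\subset\R^m$ be compact and convex with $0\in\Omega$. Assume that every state of \eqref{sys} can be steered asymptotically to $0$ by a measurable $\Omega$-valued input. Let $p\geq1$ be an integer, let $R>0$, and let $L:\R^{m(p+1)}\to[0,\infty)$ be convex with $L(\xi)=o(|\xi|)$ as $\xi\to0$. Then there is a globally Lipschitz static feedback for which the origin is GAS and LES and every closed-loop control $u$ is of class $C^p$, takes its values in $\Omega$, and satisfies
\begin{equation}\label{bounds}
\max_{1\le j\le p}\|u^{(j)}\|_\infty\le R,\qquad \int_\R L\big(u,\dot u,\dots,u^{(p)}\big)\,dt\le R .
\end{equation}
Moreover:
\begin{itemize}
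\item[(i)] if $0$ is interior to $\Omega$, the feedback can be taken of class $C^\infty$;
\item[(ii)] if $A$ has no nonzero imaginary eigenvalue, one can also impose $\|u^{(j)}\|_1\le R$ for $1\le j\le p$;
\item[(iii)] if LES and the smoothness in (i) are not required, one can also impose $\operatorname{supp}\hat u\subset\Sigma$, where $\Sigma\subset\R$ is any given closed neighbourhood of $\{0\}\cup\{\omega\in\R:\det(\ii\omega I-A)=0\}$.
\end{itemize}
\end{coro}

When $\Omega$ is a ball centred at $0$, the hypothesis means that $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part \cite{SSY}. The condition $u(t)\in\Omega$ and the first inequality in \eqref{bounds} are then the constraints of \cite{LCC15,LCC17b}. For a chain of integrators, the corollary also makes the energy $\int u^2$ and the total variation $\int|\dot u|$ as small as desired, for all initial states at once.

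\begin{remark}
The laws of \cite{LCC15,LCC17b} do not meet an energy budget, even for $\dot x=u$. In that case $\int_0^\infty u^2dt=\int_0^{x_0}|\nu(x)|\,dx$ for $x_0>0$, and both laws have a nonzero limit as $x\to+\infty$.
\end{remark}

\begin{remark}
Some restrictions in Corollary~\ref{cor} are unavoidable. If $(\omega,\eta)$ is a critical pair and $x(t)\to0$, then $\eta x(0)=-\lim_{T\to\infty}\int_0^Te^{-\ii\omega t}\eta Bu\,dt$. Hence $\|u\|_1$ cannot be bounded independently of $x(0)$, and $o(|\xi|)$ cannot be replaced by $O(|\xi|)$. If $\omega\neq0$, integration by parts gives the same conclusion for $\|\dot u\|_1$. Finally, let $\Omega=[0,1]$. A $C^1$ feedback with values in $\Omega$ and $\nu(0)=0$ has $D\nu(0)=0$, so it cannot give LES unless $A$ is Hurwitz.
\end{remark}

\section{Proof of the main result}\label{sec:proof}

\subsection{Technical lemma}

Fix a smooth nonincreasing function $\beta:\R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $|\beta'|\le2$. Fix also a smooth concave function $\sigma:[0,\infty)\to[0,1]$ with $\sigma(\rho)=\rho$ for $\rho\le1/2$ and $\sigma(\rho)=1$ for $\rho\ge2$. Then $0\le\rho\sigma'(\rho)\le\sigma(\rho)\le\rho$. For $\alpha\in[0,1]$, an integer $j\ge2$ and a vector $\zeta$, set
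\[
G_{\alpha,j}(\zeta):=\beta(|\zeta|-j)^2\,\sigma(|\zeta|)^{1+\alpha}\frac{\zeta}{|\zeta|},\qquad G_{\alpha,j}(0):=0 .
\]
This map is of class $C^1$, vanishes for $|\zeta|\ge j+1$, and satisfies $|G_{\alpha,j}|\le1$ and $\|DG_{\alpha,j}\|\le6$.

A \emph{gain sequence} is a sequence $\delta=(\delta_j)_{j\ge2}$ with $0<\delta_j\le2^{-j}$. We associate with it the map $F:=\sum_j\delta_jG_{\alpha,j}$. Thus $F(\zeta)=g(|\zeta|)\zeta/|\zeta|$, where
\[
g:=\sigma^{1+\alpha}h,\qquad h(\rho):=\sum_{j\ge2}\delta_j\,\beta(\rho-j)^2 .
\]
The function $h$ is smooth, nonincreasing and constant on $[0,2]$, and $0<h\le1$. The Cauchy--Schwarz inequality gives $|h'|\le4\sqrt h$.

The lemma below concerns a single block driven by $F$. It will be essential that the bounds in (i) and (iii) do not depend on the gain sequence.

\begin{lem}\label{lem}
Let $k\ge1$ be an integer, $K\ge1$, $\alpha\in\{0,1/k\}$, and let $S$ be a skew-symmetric matrix. Let $b$ and $c$ be continuous on $[0,\infty)$, with $b(t)\in[0,1]$ and $|c(t)|\le K(1+t)^{-k-1}$. Every solution of
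\[
\dot\zeta=S\zeta-b(t)F(\zeta)+c(t)
\]
has the following properties.
\begin{itemize}
\item[(i)] For every $a>0$, $\ \int_0^\infty b\,|F(\zeta)|\,\one_{|\zeta|<a}\,dt\le a+K$.
\item[(ii)] If $|\zeta(0)|\le K$ and $b(t)=1$ for $t\ge K$, then $|\zeta(t)|\le K'(1+t)^{-k}$ for $t\ge0$, where $K'$ depends only on $k,K,\alpha,\delta$.
\item[(iii)] If $\alpha=1/k$, then $\int_0^Tb\,\|DF(\zeta)\|\,dt\le(2k+4K+7)\log(2+T)$ for all $T\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\rho:=|\zeta|$ and $\tau:=1+t$, and write $g,h,h'$ for the values of these functions at $\rho(t)$. The function $\rho$ is locally Lipschitz. Since $S$ is skew-symmetric,
\begin{equation}\label{rho}
|\dot\rho+bg|\le|c|\quad\text{almost everywhere.}
\end{equation}
Note also that $\int_0^\infty|c|\le K$.

(i) Almost everywhere, the derivative of $\min(\rho,a)$ is $\dot\rho\,\one_{\rho<a}\le-bg\,\one_{\rho<a}+|c|$. Integration gives the claim.

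(ii) By \eqref{rho}, $\rho\le2K$ at all times. There is $\gamma>0$ such that $g(\rho)\ge\gamma\rho^{1+1/k}$ on $[0,2K]$. Choose $K'\ge2K(1+K)^k$ with $\gamma (K')^{1+1/k}\ge kK'+K$, and let $\bar\rho:=K'\tau^{-k}$. Then $\rho\le\bar\rho$ on $[0,K]$. At almost every $t\ge K$ with $\rho>\bar\rho$,
\[
\dot\rho\le\big(K-\gamma(K')^{1+1/k}\big)\tau^{-k-1}\le\dot{\bar\rho}.
\]
Hence $\rho\le\bar\rho$ for all $t\geq0$.

(iii) The matrix $DF(\zeta)$ is symmetric, with eigenvalues among $g'(\rho)$ and $g/\rho$, where $g/\rho:=0$ at $\rho=0$. The properties of $\sigma$ give
\begin{equation}\label{DF}
\|DF(\zeta)\|\le2g/\rho+|h'|,\qquad g/\rho\le\rho^{1/k}.
\end{equation}
We integrate $bg/\rho$ and $b|h'|$ separately.

Let $Q:=\rho+K\tau^{-k}$. By \eqref{rho}, $\dot Q\le-bg$. Using $\rho\le Q$ and then $Q\ge K\tau^{-k}$,
\[
\frac{bg}{\rho}=\frac{bg}{Q}+\frac{bg}{\rho}\,\frac{K\tau^{-k}}{Q}\le-\frac{\dot Q}{Q}+K\tau^{-k}Q^{1/k-1}\le-\frac{\dot Q}{Q}+\frac K\tau .
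\]
Since $g\le1$, \eqref{rho} also gives $Q(0)\le Q(T)+K(T+2)$. As $Q(T)\ge K(1+T)^{-k}$, it follows that $Q(0)/Q(T)\le(2+T)^{k+1}$. Therefore
\begin{equation}\label{I1}
\int_0^T\frac{bg}{\rho}\,dt\le(k+1+K)\log(2+T).
\end{equation}

Next let $P:=h+\tau^{-2}$. Wherever $h'\ne0$ we have $h'<0$ and $g=h$. So \eqref{rho} yields $\dot P\ge|h'|(bh-|c|)-2\tau^{-3}$, and hence
\[
b|h'|P\le\dot P+(K+1)|h'|\tau^{-2}+2\tau^{-3}.
\]
Now $|h'|\le4\sqrt h\le2\tau P$ and $\tau^{-2}\le P$. Dividing by $P$, we get $b|h'|\le\dot P/P+(2K+4)/\tau$. Since $P(0)\ge1$ and $P(T)\le2$,
\begin{equation}\label{I2}
\int_0^Tb|h'|\,dt\le(2K+5)\log(2+T).
\end{equation}
The claim follows from \eqref{DF}, \eqref{I1} and \eqref{I2}.
\end{proof}

\subsection{Intermediate results}

Assume that $A$ has no eigenvalue with positive real part. A real linear change of coordinates, which does not affect \eqref{H}, splits \eqref{sys} into
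\begin{equation}\label{split}
\dot y=A_0y+B_0u,\qquad \dot z=A_-z+B_-u ,
\end{equation}
where $y\in\R^d$, the spectrum of $A_0$ lies on the imaginary axis, and $A_-$ is Hurwitz. If $d=0$, Theorem~\ref{th1} holds with $\nu=0$, so we assume $d\ge1$.

We take $A_0$ in real Jordan form. It is then block upper triangular, with skew-symmetric diagonal blocks $S_1,\dots,S_r$ of size one or two. Accordingly, for $s\in\R^d$ we write $s=(s_1,\dots,s_r)$, $s_{\ge k}:=(s_k,\dots,s_r)$ and $s_{>k}:=s_{\ge k+1}$, with $s_{>r}:=0$. Thus $(A_0s)_k=S_ks_k+C_ks_{>k}$ for some matrices $C_k$.

We use two choices of exponents: $\alpha_k=1/k$ for all $k$ (the \emph{polynomial case}), or $\alpha_k=0$ for all $k$ (the \emph{exponential case}). Given gain sequences $\delta_k=(\delta_{k,j})_{j\ge2}$ for $1\le k\le r$, set
\[
F_k:=\sum_j\delta_{k,j}G_{\alpha_k,j},\qquad\chi_k(s):=\beta(|s_{>k}|-1).
\]
The auxiliary system is
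\begin{equation}\label{aux}
\dot s_k=S_ks_k+C_ks_{>k}-\chi_k(s)F_k(s_k),\qquad1\le k\le r .
\end{equation}
Let $\kappa_{k,j}(s)\in\R^d$ be the vector whose $k$th block is $-\chi_k(s)G_{\alpha_k,j}(s_k)$ and whose other blocks vanish. The map $\kappa_{k,j}$ depends only on $s_{\ge k}$, is bounded by $1$, and is $8$-Lipschitz. System \eqref{aux} reads
\[
\dot s=A_0s+\sum_{k,j}\delta_{k,j}\kappa_{k,j}(s).
\]
Its right-hand side is $C^1$ and has Lipschitz constant at most $N_0:=\|A_0\|+4r$. We denote its flow by $(\Phi_t)_{t\in\R}$.

\begin{propo}\label{prop:aux}
For all gain sequences, the origin of \eqref{aux} is GAS, and in the exponential case it is LES. Moreover, for each $k$ there are constants $K_k,N_k\geq1$ which depend on the gains only through $\delta_{k+1},\dots,\delta_r$ and have the following properties.
\begin{itemize}
\item[(i)] For every solution $s:\R\to\R^d$ and every $j\geq2$,
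\[
\int_\R\delta_{k,j}|\kappa_{k,j}(s(t))|\,dt\le j+1+K_k .
\]
\item[(ii)] For every $t\in\R$, the map $s\mapsto(\Phi_t(s))_{\ge k}$ is $\Lambda_k(t)$-Lipschitz, where $\Lambda_k(t):=(2+|t|)^{N_k}$ in the polynomial case and $\Lambda_k(t):=e^{N_0|t|}$ in the exponential case.
\end{itemize}
\end{propo}

\begin{proof}
The equations for $s_{\ge k}$ form an autonomous system that involves only the gains $\delta_k,\dots,\delta_r$. We first prove, by descending induction on $k$, that for every $M$ there is $M'$ such that
\begin{equation}\label{decay}
|s_{\ge k}(0)|\le M\quad\Longrightarrow\quad|s_{\ge k}(t)|\le M'(1+t)^{-k}\quad\text{for all }t\ge0 .
\end{equation}
This is trivial for $k=r+1$. Assume it for $k+1$, and put $b(t):=\chi_k(s(t))$ and $c(t):=C_ks_{>k}(t)$. For $K$ large enough, the hypotheses of Lemma~\ref{lem}(ii) hold along all solutions with $|s_{\ge k}(0)|\le M$. This gives \eqref{decay} for $k$.

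By \eqref{decay} with $k=1$, solutions tend to $0$ uniformly on bounded sets. Together with continuous dependence on bounded time intervals, this gives GAS. In the exponential case, the Jacobian at $0$ is block triangular with Hurwitz diagonal blocks $S_k-(\sum_j\delta_{k,j})I$, which gives LES.

By \eqref{decay} for $k+1$ and $M=2$, there is $K_k\geq1$, depending on the gains only through $\delta_{k+1},\dots,\delta_r$, such that
\[
|s_{>k}(t_0)|\le2\quad\Longrightarrow\quad|C_ks_{>k}(t_0+t)|\le K_k(1+t)^{-k-1}\quad\text{for all }t\ge0 .
\]
Consider any solution and any interval $[t_1,t_2]\subset\R$. If $|s_{>k}|>2$ on the whole interval, then $\chi_k(s)$ vanishes there. Otherwise it vanishes before the first time $t_0\in[t_1,t_2]$ at which $|s_{>k}|\le2$, and Lemma~\ref{lem} applies from $t_0$ on with $K=K_k$. In both situations,
\begin{equation}\label{fuel}
\int_{t_1}^{t_2}\chi_k(s)|F_k(s_k)|\,\one_{|s_k|<j+1}\,dt\le j+1+K_k .
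\end{equation}
In the polynomial case we also obtain, with $N:=2k+4K_k+7$,
\begin{equation}\label{log}
\int_{t_1}^{t_2}\chi_k(s)\|DF_k(s_k)\|\,dt\le N\log(2+t_2-t_1).
\end{equation}
The integrand in \eqref{fuel} is at least $\delta_{k,j}|\kappa_{k,j}(s)|$ and the interval is arbitrary, so (i) holds.

In the exponential case, (ii) follows from Gronwall's inequality. In the polynomial case we use descending induction again, with $\Lambda_{r+1}:=0$. Let $\xi$ solve the variational equation of \eqref{aux} with $|\xi(0)|=1$. Since $S_k$ is skew-symmetric, almost everywhere
\[
\Big|\frac{d}{dt}|\xi_k|\Big|\le\chi_k(s)\|DF_k(s_k)\|\,|\xi_k|+(\|C_k\|+2)\,|\xi_{>k}| .
\]
Gronwall's inequality, in either time direction, and \eqref{log} give
\[
|\xi_k(t)|\le(2+|t|)^N\big(1+(\|C_k\|+2)\,|t|\,\Lambda_{k+1}(t)\big).
\]
Hence $|\xi_{\ge k}(t)|\le(2+|t|)^{N_k}$ for some $N_k$ determined by $N$, $C_k$ and $\Lambda_{k+1}$.
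\end{proof}

We now turn to the role of \eqref{H}. Since $\|e^{A_0t}\|$ grows at most polynomially, every pulse $w$ has a well-defined \emph{effect}
\[
E(w):=\int_\R e^{-A_0t}B_0w(t)\,dt\in\R^d .
\]

\begin{propo}\label{prop:onto}
Let $\W$ be a convex, shift-invariant set of pulses that contains $0$ and satisfies \eqref{H}. Then $E(\W)=\R^d$.
\end{propo}

\begin{proof}
The set $E(\W)$ is convex. It is invariant under every $e^{A_0t}$, because $E(w(\cdot+t))=e^{A_0t}E(w)$. Let $\Gamma$ be the set of real row vectors $\lambda$ such that $\lambda E(w)\le1$ for all $w\in\W$. It is closed and convex, contains $0$, and is invariant under $\lambda\mapsto\lambda e^{A_0t}$.

Suppose that $E(\W)\ne\R^d$. Then $E(\W)$ lies in a half-space, so $\Gamma$ contains some $\lambda\ne0$. Let $t^\ell$ be the highest power of $t$ in the exponential polynomial $\lambda e^{A_0t}$. As $t\to+\infty$,
\begin{equation}\label{lead}
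t^{-\ell}\lambda e^{A_0t}=\sum_\omega\eta_\omega e^{\ii\omega t}+O(1/t).
\end{equation}
Here the sum is finite, $\eta_\omega A_0=\ii\omega\eta_\omega$, $\eta_{-\omega}=\overline{\eta_\omega}$, and the $\eta_\omega$ are not all zero. The left-hand side belongs to $\Gamma$ for $t\ge1$.

If $\eta_0\neq0$, we average \eqref{lead} over $[1,T]$ and let $T\to\infty$, which gives $\eta_0\in\Gamma$. If $\eta_0=0$, we pick $\omega\ne0$ with $\eta_\omega\ne0$ and average with the nonnegative weight $1+\cos\omega t$, which gives $\re\eta_\omega\in\Gamma$. In both cases we have a critical pair $(\omega,(\eta_\omega,0))$ of \eqref{split} such that
\[
\re\big(\eta_\omega B_0\hat w(\omega)\big)=(\re\eta_\omega)E(w)\le1\qquad\text{for all }w\in\W .
\]
This contradicts \eqref{H}.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}\label{sec:th1}

For (i), let $\W$ be the set of pulses of $\U$ and use the polynomial case. For (ii), let $\W$ be the set of compactly supported elements of $\U$ and use the exponential case. In both cases $E(\W)=\R^d$ by Proposition~\ref{prop:onto}.

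To a pulse $w$ we attach the kernel
\[
H_w(t):=\begin{cases}\displaystyle\int_{-\infty}^te^{A_0(t-\tau)}B_0w(\tau)\,d\tau,&t<0,\\[3mm]
\displaystyle-\int_t^{\infty}e^{A_0(t-\tau)}B_0w(\tau)\,d\tau,&t\ge0 .\end{cases}
\]
It is bounded, decays faster than any power of $|t|$, and has compact support if $w$ does. Hence $(|w|+|H_w|)\Lambda_k$ is integrable for all $w\in\W$, in both cases. The kernel solves $\dot H_w=A_0H_w+B_0w$ for $t\neq0$ and jumps by $-E(w)$ at $t=0$. Therefore, for every bounded continuous $f:\R\to\R$,
\begin{equation}\label{conv}
\frac d{dt}(H_w*f)=A_0(H_w*f)+B_0(w*f)-E(w)f .
\end{equation}

\medskip
\noindent\emph{Step 1: choice of the pulses and gains.} Let $V_k$ be the set formed by the canonical basis vectors of $\R^d$ in the $k$th block and their opposites. We use indices $\iota=(k,j,v)$ with $1\le k\le r$, $j\ge2$ and $v\in V_k$. Put
\[
\varepsilon_\iota:=\frac{2^{-j}}{2d},\qquad\varphi_\iota(s):=\delta_{k,j}\max\{v^T\kappa_{k,j}(s),0\}.
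\]
Then $\sum_\iota\varepsilon_\iota=1/2$, and \eqref{aux} reads
\begin{equation}\label{aux2}
\dot s=A_0s+\sum_{\iota=(k,j,v)}\varphi_\iota(s)\,v .
\end{equation}

We choose the gains for $k=r,r-1,\dots,1$, in this order. Once $\delta_{k+1},\dots,\delta_r$ are fixed, so are $K_k$ and $\Lambda_k$. For each $\iota=(k,j,v)$, set $M_\iota:=(j+1+K_k)/\varepsilon_\iota$ and pick $\tilde w_\iota\in\W$ with $E(\tilde w_\iota)=M_\iota v$. Let $w_\iota:=\tilde w_\iota/M_\iota$ and $H_\iota:=H_{w_\iota}$, so that $E(w_\iota)=v$. Then take $\delta_{k,j}\in(0,2^{-j}]$ so small that, for all $v\in V_k$,
\begin{equation}\label{small}
8\,\delta_{k,j}\int_\R\big(|w_\iota(\tau)|+|H_\iota(\tau)|\big)\Lambda_k(\tau)\,d\tau\le\varepsilon_\iota .
\end{equation}

\medskip
\noindent\emph{Step 2: the feedback.} For $s\in\R^d$, define
\begin{align*}
\Psi(s)&:=s+\sum_\iota\int_\R H_\iota(\tau)\,\varphi_\iota(\Phi_{-\tau}(s))\,d\tau,\\
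\Upsilon(s)&:=\sum_\iota\int_\R w_\iota(\tau)\,\varphi_\iota(\Phi_{-\tau}(s))\,d\tau .
\end{align*}
The function $\varphi_\iota\circ\Phi_{-\tau}$ vanishes at $0$ and is bounded by $\delta_{k,j}$. By Proposition~\ref{prop:aux}(ii), it is $8\delta_{k,j}\Lambda_k(\tau)$-Lipschitz. By \eqref{small}, both series converge uniformly, and the maps $\Psi-\mathrm{id}$ and $\Upsilon$ are bounded, vanish at $0$ and are $\frac12$-Lipschitz. By the contraction principle, $\Psi$ is a bijection of $\R^d$ with a $2$-Lipschitz inverse. In the coordinates \eqref{split}, we set
\[
\nu(y,z):=\Upsilon\big(\Psi^{-1}(y)\big).
\]
This map is bounded and globally Lipschitz, and $|\nu(y,z)|\le|y|$.

\medskip
\noindent\emph{Step 3: stability.} Let $s(\cdot)$ be a solution of \eqref{aux} on $\R$. Put $f_\iota(t):=\varphi_\iota(s(t))$, $y(t):=\Psi(s(t))$ and $u(t):=\Upsilon(s(t))$. By the flow property,
\begin{equation}\label{rep}
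y=s+\sum_\iota H_\iota*f_\iota,\qquad u=\sum_\iota w_\iota*f_\iota .
\end{equation}
These two series converge uniformly, and so does $\sum_\iota f_\iota$. We may therefore differentiate term by term with \eqref{conv}. The terms $-E(w_\iota)f_\iota=-vf_\iota$ cancel the sum in \eqref{aux2}, and we are left with
\[
\dot y=A_0y+B_0u=A_0y+B_0\Upsilon(\Psi^{-1}(y)).
\]
Since $\Psi$ is onto and this equation has unique solutions, all its solutions arise in this way. Its flow is thus $\Psi\circ\Phi_t\circ\Psi^{-1}$. As $\frac12|s|\le|\Psi(s)|\le\frac32|s|$, Proposition~\ref{prop:aux} shows that its origin is GAS, and LES in the exponential case. The $z$-subsystem is a Hurwitz linear system with input bounded by $|y|$, so the same holds for the whole closed loop.

\medskip
\noindent\emph{Step 4: the constraint.} By Step 3, every closed-loop control has the form \eqref{rep}. The functions $f_\iota$ are nonnegative. By Proposition~\ref{prop:aux}(i), their integrals $m_\iota:=\int_\R f_\iota$ satisfy $m_\iota/M_\iota\le\varepsilon_\iota$. Omitting the indices with $m_\iota=0$, we get
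\[
u=\sum_\iota\frac{m_\iota}{M_\iota}\;\Big(\tilde w_\iota*\frac{f_\iota}{m_\iota}\Big),\qquad\sum_\iota\frac{m_\iota}{M_\iota}\le\frac12 .
\]
Each $\tilde w_\iota\in\U$ is bounded and uniformly continuous, and $f_\iota/m_\iota$ is a probability density. Their convolution is therefore a uniform limit of convex combinations of shifts of $\tilde w_\iota$, and so belongs to $\U$. Since $\U$ is convex and contains $0$, the partial sums of the series belong to $\U$. They converge uniformly, hence $u\in\U$.

\medskip
\noindent\emph{Step 5: smoothness.} It remains to treat case (ii) with $\U$ symmetric. In Step 1 we then choose $\tilde w_{(k,j,-v)}=-\tilde w_{(k,j,v)}$. Grouping the indices $(k,j,\pm v)$ shows that $\Psi$ and $\Upsilon$ are unchanged if $\varphi_\iota$ is replaced in their definitions by $\frac12\delta_{k,j}v^T\kappa_{k,j}$.

Since $\alpha_k=0$, the maps $\kappa_{k,j}$ are smooth, and their derivatives of each order are bounded on $\R^d$ uniformly in $j$. Hence each derivative of positive order of the vector field \eqref{aux} is bounded independently of the gains. By the variational equations, the same holds for $\Phi_{-\tau}$ and for $\kappa_{k,j}\circ\Phi_{-\tau}$, uniformly for $\tau$ in a compact set. The functions $w_\iota$ and $H_\iota$ have compact support and are chosen before $\delta_{k,j}$. So in Step 1 we can also require $\delta_{k,j}$ to be so small that the modified terms of index $(k,j,v)$ have all their derivatives of order at most $j$ bounded by $2^{-j}$. Then $\Psi$ and $\Upsilon$ are of class $C^\infty$. Since $\|D\Psi-I\|\le\frac12$, so are $\Psi^{-1}$ and $\nu$. \qed

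\subsection{Proofs of Theorem \ref{th2} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{th2}]
Clearly (c) implies (a), and (b) implies (c) by Theorem~\ref{th1}. Assume (a), and let $R_0:=\sup_{u\in\U}\|u\|_\infty$.

Suppose that $\eta A=\lambda\eta$ with $\eta\neq0$ and $\re\lambda>0$. If $x(t)\to0$, then $\eta x_0=-\int_0^\infty e^{-\lambda t}\eta Bu\,dt$. Thus $|\eta x_0|\le R_0|\eta B|/\re\lambda$ for all $x_0$, which is impossible.

Now let $(\omega,\eta)$ be a critical pair. Then $\re\eta\ne0$: this is clear if $\omega=0$, and a real matrix has no purely imaginary eigenvector for a nonreal eigenvalue. Given $x_0$, take $u$ as in (a), extend the solution $x$ to $\R$, and let $\gamma(t):=\re(e^{-\ii\omega t}\eta x(t))$. Then $\dot\gamma=\re(e^{-\ii\omega t}\eta Bu)$, so $|\dot\gamma|\le R_0|\eta B|$, and $\gamma(t)\to0$ as $t\to+\infty$. The signal $w_T:=\theta_Tu$ belongs to $\U$ and has compact support. By Fubini's theorem,
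\[
\re\big(\eta B\hat w_T(\omega)\big)=\int_\R\theta_T\dot\gamma\,dt=\int_\R\phi(\tau)\big(\gamma(\tau+T)-\gamma(\tau)\big)\,d\tau .
\]
As $T\to\infty$, this tends to
\[
-\int_\R\phi\gamma\ \ge\ -(\re\eta)x_0\int_\R\phi\ -\ R_0|\eta B|\int_\R|\tau|\phi(\tau)\,d\tau .
\]
The right-hand side is unbounded above as $x_0$ varies, which proves \eqref{H}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $\Omega$ is bounded, the argument just given shows that $A$ has no eigenvalue with positive real part. Let $(\omega,\eta)$ be a critical pair. If $\omega\ne0$, there is $v\in\Omega$ with $\eta Bv\ne0$, since otherwise $|\eta x|$ would be constant along all trajectories. If $\omega=0$, there is $v\in\Omega$ with $\eta Bv>0$, since otherwise $\eta x$ would be nonincreasing along all trajectories.

Let $\U$ be the set of $C^p$ functions $u:\R\to\Omega$ such that $u,\dots,u^{(p)}$ are $R$-Lipschitz and \eqref{bounds} holds. It is convex, shift-invariant and contains $0$. By the Arzel\`a--Ascoli theorem, uniform convergence of a sequence in $\U$ implies locally uniform convergence of its first $p$ derivatives. With Fatou's lemma, this shows that $\U$ is closed. It remains a constraint set when the requirements of (ii) or (iii) are added.

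Let $\vartheta\ge0$ be smooth and compactly supported, with integral $1$. For $M>0$ and $T\geq1$, set
\[
w_T(t):=\frac MT\,\vartheta\Big(\frac tT\Big)\big(1+\cos(\omega t-\psi)\big)\,v,\qquad\psi:=\arg(\eta Bv).
\]
Fix $M$ and let $T\to\infty$. For each $j\geq0$ we have $\|w_T^{(j)}\|_\infty=O(1/T)$ and $\|w_T^{(j)}\|_1=O(1)$. Since $L(\xi)=o(|\xi|)$, it follows that $\int L(w_T,\dots,w_T^{(p)})\,dt\to0$. For large $T$ the values of $w_T$ lie on the segment $[0,v]\subset\Omega$, and so $w_T\in\U$. By the Riemann--Lebesgue lemma, $\eta B\hat w_T(\omega)$ tends to $\frac M2|\eta Bv|$ if $\omega\ne0$. It equals $2M\eta Bv$ if $\omega=0$. Since $M$ is arbitrary, \eqref{H} holds and Theorem~\ref{th1}(ii) applies.

For (i), replace $\Omega$ by a small ball centred at $0$, scale $v$ accordingly, and replace $L(\xi)$ by $L(\xi)+L(-\xi)$. The set $\U$ is then symmetric. For (ii), only $\omega=0$ occurs, and then $\|w_T^{(j)}\|_1=O(1/T)$ for $j\ge1$. For (iii), take instead $\vartheta=|f|^2$, where $\hat f$ is smooth with compact support and $\|f\|_2=1$. The estimates above are unchanged, $w_T$ is a pulse, and $\hat w_T$ is supported within distance $O(1/T)$ of $\{0,\omega,-\omega\}$. Theorem~\ref{th1}(i) then applies.
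\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Multiple integrators}

Consider the system $\dot x_1=x_2,\dots,\dot x_n=u$ of \cite{LCC15}, and let $e_1,\dots,e_n$ be the canonical basis of $\R^n$. The critical pairs are $(0,ce_n^T)$ with $c$ real and nonzero. Condition \eqref{H} says that the areas $\int_\R w$ of the admissible pulses are unbounded above and below, and it does not involve $n$. By Theorem~\ref{th2}, under a bounded switchable constraint, chains of every length have a $\U$-stabilizer as soon as the single integrator can be steered to $0$ from every state.

For the constraints of Corollary~\ref{cor} with $\Omega=[-R,R]$, including those of item (ii), the pulses of Section~\ref{sec:th1} can be written down:
\[
w_{(k,j,\pm e_k)}(t)=\pm\frac{d^n}{dt^n}\Big[\big(1-\beta(t/T)\big)\frac{t^{k-1}}{(k-1)!}\Big].
\]
The bracket is the first coordinate of a trajectory that equals $0$ for $t\le0$ and $e^{At}e_k$ for $t\ge T$, so the effect of this pulse is $\pm e_k$. Its $l$th derivative is $O(T^{k-1-n-l})$ and is supported in $[0,T]$. Hence $M_\iota w_\iota\in\U$ once $T=T_{k,j}$ is large enough.

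\subsection{A constraint that is not switchable}\label{sec:counter}

Consider $\dot x=u$. Choose distinct frequencies $\omega_l>0$ that are dense in $(0,\infty)$, and numbers $a_l>0$ with $\sum_la_l\le1$ and $\sup_la_l/\omega_l=\infty$. Put
\[
q(t):=\sum_la_l\cos\omega_lt,\qquad u_*:=\beta q .
\]
Let $\U$ be the uniform closure of the convex hull of all shifts of $\pm u_*$. It is a bounded symmetric constraint set.

Property (a) of Theorem~\ref{th2} holds. Indeed, if $|\int_0^Tq|\le C$ for all $T>0$, integration by parts in the mean value of $q(t)\cos\omega_lt$ would give $a_l/2\le C\omega_l$ for all $l$. Since $q$ is even, it follows that $\int_0^\infty u_*(t-T)\,dt$ is unbounded in $T$. So every state is steered to $0$ in finite time by some input $c\,u_*(\cdot-T)$ with $|c|\le1$.

However, there is no $\U$-stabilizer. One would generate a signal $u\in\U$ that is negative everywhere and tends to $0$ at $+\infty$. Write $u=\lim_i\mu_i*u_*$, where the $\mu_i$ are real measures of total variation at most $1$. After extraction, $\mu_i$ converges weakly-$*$ to a finite measure $\mu$. For fixed $t$, the function $\tau\mapsto\beta(t-\tau)-\beta(-\tau)$ has compact support, so
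\[
u(t)-(\mu*u_*)(t)=\lim_i\int_\R\beta(-\tau)\,q(t-\tau)\,d(\mu_i-\mu)(\tau).
\]
The integrals are trigonometric series in $t$ with frequencies $\omega_l$ and coefficients bounded by $2a_l$. Their limit is therefore almost periodic. It tends to $0$ at $+\infty$, so it vanishes, and $u=\mu*u_*$. Consequently $u-\mu*q\to0$ at $-\infty$, and the almost periodic function $\mu*q$ is nonpositive. Its mean value is zero, so it vanishes. Thus $\hat\mu(\pm\omega_l)=0$ for all $l$, and $\mu=0$ by density. This contradicts $u<0$.

\section{Conclusion}\label{sec:concl}

Bounds on the control and its derivatives are one instance of a convex time-invariant constraint. For every bounded switchable constraint set, a linear system that can be steered to the origin in open loop can also be globally stabilized by a Lipschitz static feedback that respects the constraint. For an arbitrary constraint set, condition \eqref{H} remains sufficient when there is no exponentially unstable mode.

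Two questions remain open here. The construction uses small gains and gives no useful estimate of the settling time, so it would be interesting to know how much speed static feedback must give up under a given constraint. The proof also relies on superposition, and it does not cover nonlinear feedforward systems.

\end{document}
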